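\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Res}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\bst}{\beta_\star}
\newcommand{\aalg}{\alpha_{\rm alg}}
\newcommand{\astat}{\alpha_{\rm stat}}
\DeclareMathOperator{\tr}{tr}

\title{Robust regression under heavy-tailed covariates:\\ Transience and the computational gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with elliptical covariates and an arbitrary unknown noise law, of which only a fraction $p$ is small. About $d/p$ samples suffice for stable recovery of $d$ coefficients, whereas known efficient methods use order $d/p^2$. We show that the tail of the covariates decides whether this gap exists. For every radial law we give a polynomial-time algorithm that uses $O(d\,\Res(1/p)/p)$ samples, with $\Res$ an explicit integral of the inverse truncated variance. Under Feller's tail condition, the gap closes up to a constant if the one-dimensional random walk generated by the covariates is transient. If the walk is recurrent, the gap diverges for every algorithm that makes $o(d)$ matrix--vector products. For Student covariates with $\nu$ degrees of freedom the sample complexity is $p^{-1}$ for $\nu<1$, and up to logarithms it is $p^{-\nu}$ for $1\le\nu\le2$ and $p^{-2}$ beyond. For $\nu<1$, a single algorithm is Bayes-optimal up to constants for every Gaussian scale-mixture noise, even against an oracle that knows the variance of each label. The optimally tuned Huber estimator needs order $d/p^2$ samples whatever the tail.
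\end{abstract}

\section{Introduction}
Suppose that we observe $n$ independent pairs $(x_i,y_i)$ generated by
\begin{equation}\label{eq:model}
y_i=\bst^\top x_i+\eta_i,\qquad \eta_i\sim F,
\end{equation}
where $\bst\in\R^d$ is to be estimated and the noise is independent of the covariates. All that is known about $F$ is that $F([-\tau,\tau])\ge p$. A fraction $p$ of the labels is thus accurate, and the others may carry errors of any size and sign. How large must the sample complexity $\alpha=n/d$ be for the estimation error to remain of order $\tau$? Counting accurate equations suggests $\alpha>1/p$, and exhaustive search achieves this. With Gaussian covariates the Huber estimator succeeds for $\alpha$ of order $p^{-2}$ \cite{DNS}, and there is evidence that no efficient algorithm lowers the exponent \cite{DGKLP}.

\paragraph{Heavy-tailed covariates ---} Adomaityte, Defilippis, Loureiro and Sicuro \cite{ADLS} analysed \eqref{eq:model} by the replica method for the elliptical family
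\begin{equation}\label{eq:cov}
x_i=\sigma_iz_i,\qquad z_i\sim\cN(0,I_d),\qquad\sigma_i\sim\varrho .
\end{equation}
They predicted that covariates of infinite variance accelerate the decay of the error. In their examples, a tuned and regularised Huber estimator is at or near the Bayes-optimal error. This raises a basic question: do heavy tails merely add signal, or do they change what can be computed? The problem above isolates the second effect, since its statistical threshold is $1/p$ for every $\varrho$.

We answer the question in terms of
\begin{equation}\label{eq:res}
V(s)=\E[\sigma^2\mathbf 1\{\sigma\le s\}],\qquad \Res(L)=\int_0^L\frac{ds}{V(s\vee1)} .
\end{equation}
For regular tails, $\Res$ plays the role of the electrical resistance of the random walk on $\R$ whose steps are distributed as one coordinate of $x_i$. In particular, it is bounded exactly when that walk is transient. Examples are collected in Table~\ref{tab}.

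\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Covariates & Random walk & Statistical threshold & Order of $\Res(1/p)/p$\\ \hline\hline
$0<\nu<1$ & transient & $1/p$ & $p^{-1}$\\
$\nu=1$ (Cauchy) & recurrent & $1/p$ & $p^{-1}\log(1/p)$\\
$1<\nu<2$ & recurrent & $1/p$ & $p^{-\nu}$\\
$\nu=2$ & recurrent & $1/p$ & $p^{-2}/\log(1/p)$\\
$\nu>2$, or Gaussian & recurrent & $1/p$ & $p^{-2}$\\ \hline
\end{tabular}
\caption{Student or Pareto radial laws with $\Prob(\sigma>s)\asymp s^{-\nu}$; in \cite{ADLS}, $\nu=2a$. The last column is achieved in polynomial time. For algorithms with $o(d)$ matrix--vector products it is optimal up to a factor $\log^2(2+\Res(1/p))$.}
\label{tab}
\end{table}

\paragraph{Main contributions ---}
\begin{itemize}[noitemsep,topsep=2pt]
\item We give a polynomial-time algorithm that succeeds with $O(d\,\Res(1/p)/p)$ samples, for every radial law and every noise law. When $\Res$ is bounded, this is the statistical limit up to a constant.
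\item We prove a converse for algorithms that make $o(d)$ products with the data matrix, a class that contains our algorithm. In this class, and for regular tails, the gap is bounded \emph{if and only if} the walk is transient.
\item For tail index $\nu<1$ we determine the optimal error noise by noise, over the whole family of noise laws used in \cite{ADLS}. One algorithm attains it without knowing the noise.
\item We show that the Huber estimator cannot exploit this effect, however it is weighted, tuned or ridge-regularised.
\end{itemize}

\paragraph{Related works ---} Proportional asymptotics of robust regression on elliptical data were studied in \cite{ElK,ADLS}, Bayes-optimal errors for Gaussian data in \cite{BKMMZ}, and independent stable entries in \cite{TTK}. Fast rates under infinite-variance regressors are classical in fixed dimension \cite{DKL}. These works concern the size of the error for a given noise law.

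Our noise model is that of regression with oblivious outliers \cite{BJKK,GL,DNS}. The closest results are for Gaussian covariates. D'Orsi, Novikov and Steurer \cite{DNS} prove that the Huber estimator works with $O(d/p^2)$ samples. After dividing each equation by $\sigma_i$, this also gives the best guarantee we know of for \eqref{eq:cov} with arbitrary noise. Diakonikolas, Gao, Kane, Lafferty and Pensia \cite{DGKLP} prove a statistical query lower bound $\tilde\Omega(\sqrt d/p^2)$. Compton and Schramm \cite{CS} give algorithms for heteroskedastic noise, and evidence that a gap remains there too. Our notion of stability is modelled on variance breakdown \cite{DM}, and the threshold $1/p$ is the analogue of that of Wu and Verd\'u \cite{WV} in compressed sensing.

Several ingredients have precedents. Engineered spreads of amplitudes help decoding in power allocation \cite{JB,FRG} and in stable random projections \cite{LZ}. Shrinking the scale of a non-convex loss is graduated non-convexity \cite{BZ}. Brown \cite{Br} linked estimation to recurrence in the theory of admissibility, and our score is inspired by the flow criterion for transience \cite{Ly}. The lower bound follows the approach of \cite{SER} to matrix--vector queries, and is a coarse counterpart of the optimality of message passing among first-order methods \cite{CMW}. Hiding an atom by Gaussian quadrature is borrowed from \cite{DKS}.

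\section{High-dimensional thresholds}
Throughout, $\zeta\sim\cN(0,1)$ is independent of everything else, and $X$ and $Z$ are the matrices with rows $x_i$ and $z_i$. The constants $c,C>0$ are universal, while $c_\varrho,C_\varrho$ may depend on $\varrho$. Our $z_i$ are $\sqrt d$ times those of \cite{ADLS}, so $\|\hat\beta-\bst\|^2$ is the estimation error considered there.

\begin{assumption}[Data]\label{ass:data}
The data follow \eqref{eq:model} and \eqref{eq:cov}, with all $\sigma_i,z_i,\eta_i$ independent. The law $\varrho$ on $(0,\infty)$ is known, it is scaled so that $V(1)>0$, and the $\sigma_i$ are observed.
\end{assumption}
Observing $\sigma_i$ is no restriction. Drawing it from its conditional law given $x_i$ produces data with the same joint distribution. The next assumption is needed only for the converse.

\begin{assumption}[Regular tails]\label{ass:feller}
For some $A<\infty$ and all $s\ge1$, we have $s^2\,\Prob(\sigma>s)\le A\,V(s)$.
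\end{assumption}
This is Feller's stochastic compactness condition \cite{Fe}. It holds if $\E\sigma^2<\infty$, and if $\Prob(\sigma>s)\asymp s^{-\nu}$ for some $\nu>0$.

\begin{defn}[Thresholds]
Let $n=\lceil\alpha d\rceil$ and $d\to\infty$. \emph{Stable recovery} is possible at $(\alpha,p)$ if there is $K<\infty$ such that, for all $r_0>\tau>0$, some sequence of estimators satisfies
\[
\inf_{F:\,F([-\tau,\tau])\ge p}\ \inf_{\|\bst\|\le r_0}\Prob\big(\|\hat\beta-\bst\|\le K\tau\big)\longrightarrow1 .
\]
The infimum of such $\alpha$ is $\astat(p)$. A \emph{$T$-product algorithm} sees all $y_i$ and $\sigma_i$, makes at most $T$ adaptive queries $v\mapsto Xv$ or $w\mapsto X^\top w$, and has unlimited computation and randomness. Restricting the estimators to $o(d)$-product algorithms defines $\aalg(p)$.
\end{defn}
The class contains gradient methods, message passing and power iteration, run for $o(d)$ steps with arbitrary nonlinearities. Note that $d$ products reveal all of $X$.

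\begin{thm}[Computational gap]\label{thm:main}
Let Assumption~\ref{ass:data} hold and let $p\in(0,1)$.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item We have
\[
\frac1p=\astat(p)\le\aalg(p)\le C\,\frac{\Res(1/p)}p ,
\]
and the upper bound is achieved in polynomial time.
\item Let Assumption~\ref{ass:feller} hold, and consider the random walk with steps distributed as $\sigma\zeta$. If it is transient, then $\sup_p\aalg(p)/\astat(p)<\infty$. If it is recurrent, then $\aalg(p)/\astat(p)\to\infty$ as $p\to0$, even if $F$ is restricted to centred Gaussian scale mixtures.
\item If, in addition, $\Prob(\sigma<s)\le C_\varrho e^{-c_\varrho/s^2}$ for all $s>0$, then for all small $p$
\[
\aalg(p)\ge c_\varrho\,\frac{\Res(1/p)}{p\,\log^2(2+\Res(1/p))}.
\]
\end{enumerate}
\end{thm}
All the laws in Table~\ref{tab} satisfy the hypotheses of (iii).

\paragraph{The algorithm ---} Let
\[
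q(t)=(1+t^2)^{-2},\qquad k_s(t)=\E[(t+s\zeta)\,q(t+s\zeta)] .
\]
Given $L\in(1,\infty]$ and an increasing profile $\gamma$ with $\gamma(1)=1$, define the score
\begin{equation}\label{eq:score}
\psi(\sigma,t)=\sigma\int_1^L\mathbf 1\{\sigma\le w\}\,\frac{\gamma(w)}{V(w)}\;k_{\sqrt{1-\sigma^2/w^2}}\Big(\frac tw\Big)\,\frac{dw}w .
\end{equation}
Fix $\epsilon\in(0,1/2]$ and a bound $r_0\ge\|\bst\|$. Start from $\theta_0=0$, put $r_j=r_0(1-\epsilon/4)^j$, and iterate
\begin{equation}\label{eq:alg}
\theta_{j+1}=\theta_j+\frac{\epsilon r_j}2\,\frac{g_{r_j}(\theta_j)}{\|g_{r_j}(\theta_j)\|},\qquad
g_r(\theta)=\frac1n\sum_{i=1}^n\psi\Big(\sigma_i,\frac{y_i-\theta^\top x_i}r\Big)z_i ,
\end{equation}
with $0/0=0$. Every step uses the same sample. It costs two matrix--vector products and $n$ evaluations of the fixed function $\psi$. Running time counts arithmetic operations and these evaluations.

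\begin{thm}[Finite-sample guarantee]\label{thm:upper}
Let Assumption~\ref{ass:data} hold. There are universal constants $C_1,c_1$ for which \eqref{eq:alg}, run with
\[
L=C_1/p,\qquad \gamma(w)=1+\frac1{\Res(L)}\int_1^w\frac{ds}{V(s)},\qquad\epsilon=c_1p,
\]
has the following property. Let $t\ge d$, $n\ge Ct\,\Res(1/p)/p$, $J\ge1$ and $\tau\ge0$. If $F([-\tau,\tau])\ge p$, then with probability at least $1-Je^{-t}$,
\[
\|\theta_J-\bst\|\le3\max\{\tau,\ r_0e^{-cpJ}\}.
\]
\end{thm}
The algorithm uses neither $F$ nor $\tau$, and it needs no stopping rule. For very heavy tails it does not need $p$ either, and it is then optimal for individual noise laws. Define
\[
\Theta_F(r)=\E\big[\min(1,r/|\eta|)^\nu\big],\qquad r_F(x)=\inf\{r>0:\Theta_F(r)\ge x\}.
\]

\begin{thm}[Bayes optimality, noise by noise]\label{thm:inst}
Let Assumption~\ref{ass:data} hold, with $\Prob(\sigma>s)\asymp s^{-\nu}$ as $s\to\infty$ and $0<\nu<1$.
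\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item Run \eqref{eq:alg} with $L=\infty$, $\gamma(w)=w^{1-\nu}$ and a small constant $\epsilon=\epsilon(\nu)$. For every $F$, $t\ge d$ and $J\ge 1$, with probability at least $1-Je^{-t}$,
\[
\|\theta_J-\bst\|\le3\max\{r_F(C_\varrho t/n),\ r_0e^{-\epsilon J/4}\}.
\]
\item Let $\eta_i=\hat\sigma_i\zeta_i$, with $\zeta_i$ standard normal and $\hat\sigma_i\ge0$ independent draws from any law. Let $d\ge50$, $r<r_F(c_\varrho d/n)$ and $\bst\sim\cN(0,b^2I_d/d)$ with $b\ge r$. Then every estimator, even one that knows all the $\hat\sigma_i$, has $\|\hat\beta-\bst\|\ge r/2$ with probability at least $1/2$.
\end{enumerate}
\end{thm}
The guarantees for the algorithm are proved in Appendix~\ref{app:alg}, the converse in Appendices~\ref{app:barrier} and~\ref{app:noise}, and the statistical bounds in Appendix~\ref{app:stat}.

\section{Discussion}
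\subsection{Label contamination}
\paragraph{The limits of the Huber loss ---} The near-optimality of the Huber estimator seen in the examples of \cite{ADLS} does not hold uniformly in the noise. Let $\rho_\delta$ be the Huber loss with threshold $\delta$, and let
\begin{equation}\label{eq:huber}
\hat\beta\in\arg\min_\theta\ \sum_{i=1}^nw_i\,\rho_\delta(y_i-\theta^\top x_i)+\frac\lambda2\|\theta\|^2 .
\end{equation}

\begin{prop}\label{prop:huber}
Let $p\le c$, $d\ge C$, $np^2\le cd$, $\tau\ge 0$ and $\bst\neq0$. For any $\varrho$, take $F=p\,\cN(0,\tau^2)+(1-p)\,\cN(0,M^2)$ with $M$ large enough. Then $\|\hat\beta-\bst\|\ge\|\bst\|/\sqrt2$ with probability at least $1/2$. This holds for all $\delta>0$, $\lambda\ge0$ and $w_i>0$, which may depend on $F$, $\bst$ and $\sigma_1,\dots,\sigma_n$.
\end{prop}
For transient covariates there is therefore a window $p^{-1}\ll\alpha\ll p^{-2}$ in which \eqref{eq:alg} has error $O(\tau)$, while the error of the best Huber estimator is as large as the signal, up to a constant.

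\paragraph{Convergence rates ---} If $\nu<1$ and $\E|\eta|^{-\nu}<\infty$, as for any bounded density, then $r_F(x)\sim(x/\E|\eta|^{-\nu})^{1/\nu}$ as $x\to0$. Theorem~\ref{thm:inst} gives a squared error of order $\alpha^{-2/\nu}$. This is the rate $\alpha^{-1/a}$ predicted in \cite{ADLS} for noise of finite variance. Here it requires no positive moment of the noise, and it is proved optimal for Gaussian scale mixtures.

\subsection{Covariate contamination}
\paragraph{Why a random walk appears ---} Informally, when the current error is $1$, a sample of scale $\sigma$ sees the noise at resolution $\sigma$. To hide an atom of mass $p$ at unit resolution, $F$ must surround it by a flat background of density about $p$. That background has to decay within distance $1/p$, and samples of larger scale detect the decay. The Fisher information they collect is controlled by the Dirichlet energy of the square root of the density, for the walk with steps $\sigma\zeta$. Its smallest value is about $p/\Res(1/p)$. For a transient walk this is of order $p$, so hiding is useless.

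The score \eqref{eq:score} is the dual object. It is not monotone in $t$, but its average over the scales is, up to a small boundary term. A small proportion of heavy-tailed samples is enough for this. If $\varrho$ is Gaussian with an $\epsilon_{\rm c}$-contamination of tail index $\nu<1$, as in \cite{ADLS}, then $\Res$ is bounded for every $\epsilon_{\rm c}>0$.

\paragraph{What is not proved ---} The lower bounds on $\aalg$ are unconditional, but they concern $o(d)$-product algorithms and not all polynomial-time algorithms. In the recurrent case, the squared logarithm in Theorem~\ref{thm:main}(iii) separates our two bounds. We assume that the radial law and the scatter matrix are known. Independence between $\eta$ and $\sigma$ cannot be dropped, since noise proportional to $\sigma$ gives back the Gaussian problem.

\section{A barrier for a general noise law}
The converse rests on a bound that applies to a single noise law. Write $\mathcal I$ for the Fisher information of a location family, and let
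\[
G_F=\E\big[\sigma^2\,\mathcal I\big(F*\cN(0,\sigma^2)\big)\big].
\]
For the linear model, $\alpha G_F$ is the right-hand side of the Bayes-optimal equation for $\hat{\mathsf q}$ in \cite{ADLS}, evaluated at unit error.

\begin{prop}\label{prop:barrier}
Let $\E\log(1+\sigma)<\infty$, and let $F=F^0*\cN(0,\tau^2)$, where $\tau>0$ and $F^0$ has finite variance. Let $\bst$ be uniform on the sphere of radius $\sqrt2$, and let $n/d\to\alpha\in(0,\infty)$. Every $o(d)$-product algorithm satisfies
\[
\limsup_{d\to\infty}\Prob(\|\hat\beta-\bst\|<1)\le5\alpha G_F .
\]
\end{prop}
The bound does not deteriorate as $\tau\to0$. Parts (ii) and (iii) of Theorem~\ref{thm:main} thus reduce to constructing noise laws with an atom of order $p$ and small $G_F$.

\appendix
\section{Analysis of the algorithm}\label{app:alg}
\subsection{Preliminaries}
Since $1+t^2\le2(1+(t+x)^2)(1+x^2)$, we have
\begin{equation}\label{eq:peetre}
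q(t+x)\le4(1+x^2)^2q(t).
\end{equation}
Uniformly in $s\in[0,1]$,
\begin{equation}\label{eq:kernel}
|k_s'(t)|+|k_s'''(t)|\le Cq(t),\qquad|k_s(t)|\le C|t|q(t),\qquad \kappa(t)\coloneqq k_1(t)/t\ge cq(t).
\end{equation}
The first bound is immediate for $s=0$, and extends by \eqref{eq:peetre}. The second follows from the first and oddness if $|t|\le1$, and from $|k_0|\le q^{3/4}$ and \eqref{eq:peetre} if $|t|>1$. For the third, let $\phi$ be the standard normal density. For $t>0$,
\[
k_1(t)=\int_0^\infty k_0(x)\phi(x-t)(1-e^{-2xt})\,dx .
\]
The range $x\in[t+1,t+2]$ alone contributes at least $c\min(t,1)(1+t)^{-3}$.

We treat the two profiles together. We shall check that in both cases there is $B$ with
\begin{equation}\label{eq:profile}
\gamma(w)^2\le B\gamma'(w)V(w),\qquad w\gamma(w)\le BV(w)\qquad\text{for a.e. }w\in[1,L).
\end{equation}
When $L=\infty$, we read $\gamma(L)/L$ as its limit $0$. Put
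\[
S(r)=\E\Big[q\Big(\frac\eta r\Big)+\int_1^Lq\Big(\frac\eta{rw}\Big)\gamma'(w)\frac{dw}w\Big],\qquad
N(r)=\E\int_1^Lq\Big(\frac\eta{rw}\Big)\gamma(w)\frac{dw}{w^2}.
\]

\subsection{The mean direction}
\begin{lem}\label{lem:drift}
There are universal constants $c_0,C_0$ such that, if $v=(\bst-\theta)/r$ has norm in $[1-\epsilon,1]$, then $\E g_r(\theta)=Dv$ with
\[
D\ge c_0S(r)-C_0\big(\gamma(L)/L+\epsilon N(r)\big).
\]
\end{lem}
\begin{proof}
Let $\rho=\|v\|$. The argument of $\psi$ is $\eta/r+\sigma z^\top v$. Gaussian integration by parts gives $D=\E D_\rho(\eta/r)$, where
\[
D_\rho(a)=\E[\sigma\,\partial_t\psi(\sigma,a+\sigma\rho\zeta)]
=\E\int_1^L\sigma^2\mathbf 1\{\sigma\le w\}\frac{\gamma(w)}{V(w)}\,k_s'\Big(\frac aw\Big)\frac{dw}{w^2},\qquad s^2=1-(1-\rho^2)\frac{\sigma^2}{w^2}.
\]
At $\rho=1$ we have $s=1$, and the average over $\sigma$ cancels $V(w)$. Moreover $\partial_w[\kappa(a/w)/w]=-k_1'(a/w)/w^2$. Integrating by parts,
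\begin{equation}\label{eq:identity}
D_1(a)=\int_1^L\gamma(w)k_1'\Big(\frac aw\Big)\frac{dw}{w^2}
=\kappa(a)+\int_1^L\kappa\Big(\frac aw\Big)\gamma'(w)\frac{dw}w-\frac{\gamma(L)}L\kappa\Big(\frac aL\Big).
\end{equation}
By \eqref{eq:kernel}, $\E D_1(\eta/r)\ge c_0S(r)-C\gamma(L)/L$. For general $\rho$ we have $0\le1-s^2\le2\epsilon$. The heat equation $\partial k_s'/\partial(s^2)=k_s'''/2$ then gives $|k_s'-k_1'|\le C\epsilon q$. Hence $\E|D_\rho(\eta/r)-D_1(\eta/r)|\le C\epsilon N(r)$.
\end{proof}
Identity \eqref{eq:identity} is the reason that no assumption on $F$ is needed. Apart from the boundary term, every value of the noise pushes the iterate towards $\bst$.

\subsection{Uniform fluctuations}
\begin{lem}\label{lem:conc}
Assume \eqref{eq:profile}. For fixed $r$ and $t\ge d$, with probability at least $1-e^{-t}$,
\[
\sup_{\|\theta-\bst\|\le r}\|g_r(\theta)-\E g_r(\theta)\|\le C\Big(\sqrt{\frac{BS(r)t}n}+\frac{Bt}n\Big).
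\]
\end{lem}
\begin{proof}
Define the envelope
\[
\Xi(\sigma,a)=\sigma^2\int_1^L\mathbf 1\{\sigma\le w\}\frac{\gamma(w)^2}{V(w)^2}\,q\Big(\frac aw\Big)\frac{dw}w .
\]
We have $\int_0^\infty(a/w)^2q(a/w)\,dw/w\le1/2$ and $\int_\sigma^\infty(\sigma/w)^2\,dw/w=1/2$. So \eqref{eq:kernel} and the Cauchy--Schwarz inequality give
\[
\psi(\sigma,a)^2+\big(\sigma\,\partial_t\psi(\sigma,a)\big)^2\le C\,\Xi(\sigma,a).
\]
From \eqref{eq:profile} and \eqref{eq:peetre},
\[
\Xi\le B^2/2,\qquad \E\,\Xi(\sigma,\eta/r)\le BS(r),\qquad\Xi(\sigma,a+\sigma x)\le4(1+x^2)^2\,\Xi(\sigma,a).
\]
For $u,v$ in the unit ball, let $Y(u,v)=\psi(\sigma,\eta/r+\sigma z^\top v)\,z^\top u$. Take a second pair $(u',v')$ and put $\Delta=\|u-u'\|+\|v-v'\|$. By the mean value theorem, $|Y(u,v)-Y(u',v')|$ is at most
\[
C\min\Big\{B,\ \sqrt{\Xi(\sigma,\eta/r)}\,\big(1+(z^\top v)^2+(z^\top v')^2\big)\Big\}\,
\Big(|z^\top(u-u')|+|z^\top u'|\,|z^\top(v-v')|\Big).
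\]
In the $m$th power, $m\ge2$, use the second entry of the minimum twice and the first $m-2$ times. As $z$ is independent of $(\sigma,\eta)$, H\"older's inequality and Gaussian moments yield
\[
\E|Y(u,v)-Y(u',v')|^m\le m!\,(C\Delta)^mB^{m-2}\cdot BS(r).
\]
By Bernstein's inequality \cite[Theorem 2.10]{BLM}, the centred empirical mean of this increment is at most $C\Delta(\sqrt{BS(r)x/n}+Bx/n)$ in absolute value, except with probability $2e^{-x}$.

For $l\ge0$, take a $2^{-l}$-net of the pairs $(u,v)$ with at most $(C2^l)^{2d}$ points. Link each point to its nearest neighbour in the previous net, or to $(0,0)$ if $l=0$. Apply the last bound to all links of level $l$, with $x=C(l+1)t$. The failure probabilities sum to at most $e^{-t}$. The links have length at most $2^{1-l}$ and $Y(0,0)=0$, so summing over $l$ proves the claim.
\end{proof}

\subsection{Proof of Theorems \ref{thm:upper} and \ref{thm:inst}(i)}
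Call a scale $r$ \emph{good} if
\[
C_0\big(\gamma(L)/L+\epsilon N(r)\big)\le c_0S(r)/2\qquad\text{and}\qquad nS(r)\ge C_2Bt ,
\]
with $C_2$ a large universal constant. Suppose that every $r\ge r_*$ is good. By the two lemmas and a union bound, the following holds with probability at least $1-Je^{-t}$. For each $j<J$ with $r_j\ge r_*$, and each $\theta$ with $(1-\epsilon)r_j\le\|\bst-\theta\|\le r_j$, we have $\|g_{r_j}(\theta)-\E g_{r_j}(\theta)\|\le\|\E g_{r_j}(\theta)\|/4$, and hence
\[
\Big\|\frac{g_{r_j}(\theta)}{\|g_{r_j}(\theta)\|}-\frac{\bst-\theta}{\|\bst-\theta\|}\Big\|\le\frac12 .
\]
Let $e_j=\|\bst-\theta_j\|$, and suppose $e_j\le r_j$ and $r_j\ge r_*$. If $e_j\le(1-\epsilon)r_j$, then $e_{j+1}\le(1-\epsilon/2)r_j$, whatever the direction of the step. Otherwise $e_{j+1}\le e_j-\epsilon r_j/2+\epsilon r_j/4$. In both cases $e_{j+1}\le r_{j+1}$.

Let $j_0$ be the first index with $r_{j_0}<r_*$ or $j_0=J$. By induction $e_{j_0}\le r_{j_0}$. The later steps have total length at most $\sum_{j\ge j_0}\epsilon r_j/2=2r_{j_0}$. Thus
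\[
e_J\le3\max\{r_*,r_J\}.
\]

\paragraph{The profile of Theorem \ref{thm:upper} ---} Here $1\le\gamma\le2$ and $\gamma'=1/(\Res(L)V)$. Since $V$ is nondecreasing, $w/V(w)\le\Res(w)$ for $w\ge1$. So \eqref{eq:profile} holds with $B=4\Res(L)$. The function $\Res$ is concave and vanishes at $0$, whence $B\le4C_1\Res(1/p)$. For $r\ge\tau$ we have $S(r)\ge p/4$, while $N(r)\le2$ and $\gamma(L)/L\le2p/C_1$. If $C_1$ is large and $c_1$ is small, every $r\ge\tau$ is good.

Taking $t=d$ and $J=\lceil\log(r_0/\tau)/(cp)\rceil$ also proves the upper bound in Theorem~\ref{thm:main}(i).

\paragraph{The profile of Theorem \ref{thm:inst} ---} For a large constant $K_\varrho$ and all large $w$, the tail assumption gives $\Prob(w/K_\varrho<\sigma\le w)\ge c_\varrho w^{-\nu}$. Therefore $V(w)\ge c_\varrho w^{2-\nu}$ for all $w\ge1$, and \eqref{eq:profile} holds with $B=C_\varrho$. Since $\gamma'=(1-\nu)\gamma/w$, we have $N(r)\le S(r)/(1-\nu)$. Restricting the integral in $S$ to $w\ge|\eta|/r$ gives $S(r)\ge\frac{1-\nu}{4\nu}\Theta_F(r)$. For small $\epsilon$, every $r\ge r_F(C_\varrho t/n)$ is therefore good.\qed

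\section{Proof of Proposition \ref{prop:barrier}}\label{app:barrier}
Write $\bst=\sqrt2\,\omega$ and $u=Z\omega$. In this appendix $\sigma$ and $y$ denote the whole vectors. Products with $X$ and with $Z$ are equivalent. Let $1\le T=o(d)$ bound their number. Let $P_{\cV}$ denote orthogonal projection onto a subspace $\cV$.

\paragraph{A null model ---} Count the output $\hat\beta$ as one more right query. Let $\mathcal B$ be the event that the span $\cV$ of all right queries has $\|P_\cV\omega\|^2>1/2$. If $\|\hat\beta-\bst\|<1$, then $\mathcal B$ occurs.

Let $\Prob_0$ be the law under which $(\sigma,y)$ keeps its distribution but is independent of $(Z,\omega)$. Under $\Prob_0$, $\cV$ is independent of $\omega$. With $k=T+1$ and independent chi-squared variables,
\[
\Prob_0(\mathcal B)\le\Prob(\chi^2_k>\chi^2_{d-k})\le\E e^{(\chi^2_k-\chi^2_{d-k})/4}=2^{k/2}(3/2)^{-(d-k)/2}\le e^{-d/5}
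\]
for large $d$. If $\mathcal B$ is determined by variables whose laws under $\Prob$ and $\Prob_0$ have relative entropy $\mathcal K$, the entropy inequality gives
\begin{equation}\label{eq:fano}
\Prob(\mathcal B)\le5(\mathcal K+\log2)/d .
\end{equation}
We now construct such variables with $\mathcal K\le nG_F+o(d)$.

\paragraph{Simulating the algorithm ---} Let $U_s=su+B_s$, where $(B_s)$ is an independent standard Brownian motion in $\R^n$. Consider a simulator that sees $(\omega,\sigma,y)$ and $(U_s)_{s\le1}$, and may ask for $T$ values $\langle w,u\rangle$. We claim that it can reproduce the run of the algorithm in law, up to the query at which $\mathcal B$ occurs, by a rule that is the same under $\Prob$ and $\Prob_0$.

Condition on $(\omega,\sigma,y,u)$. Under both laws, $Z^\perp=Z(I-\omega\omega^\top)$ is standard Gaussian on $\R^n\otimes\omega^\perp$. Let $\cV$ and $\cW$ be the spans of the right and left queries answered so far. While $\omega\notin\cV$, we can write
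\[
\cV=\operatorname{span}(e_j+c_j\omega)_j,\qquad \|P_\cV\omega\|^2=\frac s{1+s},\qquad s=\sum_jc_j^2,
\]
with the $e_j$ orthonormal in $\omega^\perp$. Let $\mathcal E$ be their span. Given $u$, the past answers are equivalent to $Z^\perp P_{\mathcal E}$ and $P_\cW Z^\perp$. By induction on the queries, the block of $Z^\perp$ on $\cW^\perp\otimes(\mathcal E+\R\omega)^\perp$ is therefore conditionally standard Gaussian. Queries in the span of earlier ones are answered by linearity, and the others as follows.
\begin{itemize}[noitemsep,topsep=2pt]
\item \emph{Right query.} If it brings $\omega$ into $\cV$, the simulator stops and declares $\mathcal B$. Otherwise we may take it to be $e+c\omega$, with $e$ a unit vector orthogonal to $\mathcal E$ and $\omega$. If $s+c^2>1$, it again stops and declares $\mathcal B$. If not, the component of the answer in $\cW$ is known from the left queries. The remainder has the conditional law of $P_{\cW^\perp}(cu+g)$, with $g$ standard Gaussian. For $cu+g$ the simulator uses $(U_{s+c^2}-U_s)/c$, or a fresh Gaussian vector if $c=0$. The strong Markov property gives this the required law.
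\item \emph{Left query.} We may take it to be a unit vector $w\perp\cW$. The simulator asks for $\langle w,u\rangle$. Together with the past right answers, this determines the component of $Z^\top w$ in $\cV+\R\omega$. The remainder is standard Gaussian on the orthogonal complement, and is drawn afresh.
\end{itemize}
This proves the claim.

Let $\cF$ consist of $(\omega,\sigma,y,U_1)$, the bridge $(U_s-sU_1)_{s\le1}$ and all auxiliary randomness. The last two are independent of everything else. The vector $\xi=(u-B_1)/\sqrt2$ is standard Gaussian and independent of $U_1$, and $u=U_1/2+\xi/\sqrt2$. After padding the queries, $\mathcal B$ is a function of $\cF$ and
\[
A=(\langle w_t,\xi\rangle)_{t\le T},
\]
where the $w_t$ are orthonormal and $w_t$ is determined by $\cF$ and $A_1,\dots,A_{t-1}$. From now on $\cW$ is their span, so that $\|A\|=\|P_\cW\xi\|$.

\paragraph{The relative entropy ---} Write $h$ for differential entropy. Under $\Prob$,
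\[
y_i=\sigma_iU_{1,i}/\sqrt2+\sigma_i\xi_i+\eta_i .
\]
The relative entropy of $\cF$ is $n$ times the mutual information of $U_{1,i}$ and $y_i$ given $\sigma_i$. By de Bruijn's identity, and since convolution decreases Fisher information, it equals
\[
\frac n2\,\E\int_{\sigma_1^2}^{2\sigma_1^2}\mathcal I\big(F*\cN(0,x)\big)\,dx\le\frac n2G_F .
\]
Under $\Prob_0$, the vector $A$ is standard Gaussian and independent of $\cF$. Hence, with all expectations now under $\Prob$,
\begin{equation}\label{eq:kl}
\mathcal K\le\frac n2G_F+\frac12\E\|A\|^2+\frac T2\log2\pi-h(A\mid\cF).
\end{equation}

Split $\eta_i=\eta_i^0+\tau\zeta_i$ with $\eta_i^0\sim F^0$. Given $(\cF,\eta^0)$, we have $\xi\sim\cN(\xi^0,\Lambda)$, where $\Lambda$ is diagonal and
\[
\Lambda_{ii}=\frac{\tau^2}{\sigma_i^2+\tau^2},\qquad\xi_i^0=\frac{\sigma_i(\sigma_i\xi_i+\tau\zeta_i)}{\sigma_i^2+\tau^2}.
\]
The successive conditional variances of the $A_t$ multiply to $\det(w_s^\top\Lambda w_t)_{s,t\le T}$. By eigenvalue interlacing, this is at least the product of the $T$ smallest $\Lambda_{ii}$. Therefore
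\begin{equation}\label{eq:ent}
h(A\mid\cF)\ge h(A\mid\cF,\eta^0)\ge\frac T2\log2\pi e-\frac\ell2,\qquad
\ell=\E\max_{|S|=T}\sum_{i\in S}\log\Big(1+\frac{\sigma_i^2}{\tau^2}\Big).
\end{equation}
The summands are identically distributed and integrable, so $\ell=o(d)$. Since $\E\|A\|^2\le n$, the Gaussian maximum-entropy bound also gives
\begin{equation}\label{eq:mi}
H\coloneqq I(\eta^0;A\mid\cF)\le\frac T2\log\frac nT+\frac\ell2=o(d).
\end{equation}

\paragraph{The size of the answers ---} It remains to show that $\E\|A\|^2\le nG_F+o(d)$. Fix $K>0$, and let $\xi^K$ be $\xi^0$ clipped coordinatewise to $[-K,K]$. Decompose
\[
\xi=m+(\xi-\xi^0)+Y+Y',\qquad m=\E[\xi^0\mid\cF],\qquad Y=\xi^K-\E[\xi^K\mid\cF].
\]
We bound the projection of each term onto $\cW$.
\begin{itemize}[noitemsep,topsep=2pt]
\item We have $m_i=\E[\xi_i\mid\sigma_i,\ \sigma_i\xi_i+\eta_i]$. This is $-\sigma_i$ times the score of $F*\cN(0,\sigma_i^2)$, so $\E\|m\|^2=nG_F$.
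\item Write $\xi-\xi^0=\Lambda^{1/2}g$. Given $(\cF,\eta^0)$, the $A_t$ are adaptive linear measurements of the standard Gaussian $g$ along the vectors $\Lambda^{1/2}w_t$. The squared norm of the projection of $g$ onto their span is $\chi^2_T$. As $\Lambda\preceq I$, it follows that $\E\|P_\cW(\xi-\xi^0)\|^2\le T$.
\item Given $\cF$, the coordinates of $Y$ are independent and centred, and each lies in an interval of length $2K$. Hoeffding's lemma and Gaussian linearisation give $\E[e^{\|PY\|^2/4K^2}\mid\cF]\le2^{T/2}$ for every fixed projection $P$ of rank $T$. The Donsker--Varadhan inequality and \eqref{eq:mi} then give $\E\|P_\cW Y\|^2\le4K^2(H+T)=o(d)$.
\item Given $\sigma_i$, the variable $\xi_i^0$ is centred Gaussian with variance at most $1$. Hence $\E\|Y'\|^2\le n\,\E(|\zeta|-K)_+^2$.
\end{itemize}
Apply the triangle inequality in $L^2$, and let $d\to\infty$ and then $K\to\infty$. This gives the bound on $\E\|A\|^2$. By \eqref{eq:kl} and \eqref{eq:ent} we get $\mathcal K\le nG_F+o(d)$, and \eqref{eq:fano} concludes the proof.\qed

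\section{Hard noise laws: proof of Theorem \ref{thm:main}(ii) and (iii)}\label{app:noise}
\subsection{Transience}
Let $\bar V(s)=\E\min(\sigma,s)^2$. Assumption~\ref{ass:feller} gives $V\le\bar V\le(1+A)V$ on $[1,\infty)$. It also gives $s\bar V'(s)=2s^2\Prob(\sigma>s)\le\frac{2A}{1+A}\bar V(s)$. So $\Prob(\sigma>s)\le s^{-2/(1+A)}$ for $s\geq1$, and $\E\log(1+\sigma)<\infty$.

The step $\sigma\zeta$ has characteristic function $\varphi(\xi)=\E e^{-\sigma^2\xi^2/2}\ge0$. By the Chung--Fuchs criterion \cite{CF}, the walk is transient if and only if $\int_0^1d\xi/(1-\varphi(\xi))<\infty$. Since $1-\varphi(1/s)\asymp\bar V(s)/s^2$, this is equivalent to $\Res(\infty)<\infty$. The transient half of (ii) now follows from (i).

\subsection{A background with little information}
Let $\phi_s$ be the density of $\cN(0,s^2)$. For a finite positive measure $\mu$, put
\[
\mathcal J_\sigma(\mu)=\sigma^2\int\frac{(\mu*\phi_\sigma')^2}{\mu*\phi_\sigma}\,dy ,
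\]
so that $G_F=\E\mathcal J_\sigma(F)$. This functional is homogeneous of degree one and, by Cauchy--Schwarz, subadditive. It is at most $\mu(\R)$, and it does not increase when $\mu$ is convolved with a probability measure.

For $L\ge1$, write $\bar s=s\vee1$ and define
\[
u(y)=\frac1{\Res(L)}\int_0^Le^{-y^2/4\bar s^2}\frac{ds}{V(\bar s)},\qquad f=u^2 .
\]
Then $f$ is a positive combination of centred Gaussian densities, and $e^{-y^2/2}\le f(y)\le e^{-y^2/2L^2}$.

\begin{lem}\label{lem:energy}
$\E\mathcal J_\sigma(f)\le C_\varrho/\Res(L)$.
\end{lem}
\begin{proof}
Fix $\sigma$ and let $u_\pm=u(y\pm\sigma\zeta)$. Then
\[
\sigma(f*\phi_\sigma')(y)=\tfrac12\E[\zeta(u_+-u_-)(u_++u_-)],\qquad \E(u_++u_-)^2\le4(f*\phi_\sigma)(y).
\]
By Cauchy--Schwarz and Plancherel,
\[
\mathcal J_\sigma(f)\le\E\big[\zeta^2\|u(\cdot+2\sigma\zeta)-u\|_2^2\big]\le C\int\min(1,\sigma^2\xi^2)\,|\hat u(\xi)|^2d\xi .
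\]
Now average over $\sigma$. We have
\[
\hat u(\xi)=\frac{2\sqrt\pi}{\Res(L)}\int_0^L\bar se^{-\bar s^2\xi^2}\frac{ds}{V(\bar s)},\qquad
\E\min(1,\sigma^2\xi^2)\le(1+\bar t^2\xi^2)\frac{\bar V(\bar t)}{\bar t^2}\quad\text{for every }t.
\]
Expand $\hat u^2$ as a double integral over $s\le t$, and integrate over $\xi$. This gives
\[
\E\mathcal J_\sigma(f)\le\frac C{\Res(L)^2}\int_0^L\frac{\bar s\,ds}{V(\bar s)}\int_s^L\frac{\bar V(\bar t)}{V(\bar t)}\frac{dt}{\bar t^2}\le\frac{2C(1+A)}{\Res(L)},
\]
because $\bar s\int_s^\infty dt/\bar t^2\le2$.
\end{proof}

Let $\mathsf p$ be a signed measure with moments $\mathsf p_k$, such that $f+\mathsf p\ge f/2$. Then
\begin{equation}\label{eq:pert}
\mathcal J_\sigma(f+\mathsf p)\le4\mathcal J_\sigma(f)+4\sigma^2\int\frac{(\mathsf p*\phi_\sigma')^2}{f*\phi_\sigma}\,dy
\le4\mathcal J_\sigma(f)+\frac4{\min(1,\sigma)}\sum_{k\ge0}\frac{(k+1)\,\mathsf p_k^2}{k!\,\sigma^{2k}} .
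\end{equation}
The second step uses $f*\phi_\sigma\ge\sqrt{2\pi}\,\phi_{\sqrt{1+\sigma^2}}\ge\min(1,\sigma)\phi_\sigma$. It also uses the Hermite expansion
\[
-\sigma(\mathsf p*\phi_\sigma')(y)=\phi_\sigma(y)\sum_k\frac{\mathsf p_k}{k!\,\sigma^k}He_{k+1}(y/\sigma).
\]
We apply that step only to point masses and to Gaussians of width at most $\sigma/2$, for which the expansion converges in $L^2$.

\subsection{From a measure to a lower bound}
Let $a\ge8p$ and $L=a/(8p)$. Suppose that $\mu\ge0$ has finite second moment, $\mu(\{0\})\ge a$ and $\mu(\R)\le4L$. Define
\[
F^0=\frac{2p}a\mu+\Big(1-\frac{2p}a\mu(\R)\Big)\cN(0,M^2),\qquad F=F^0*\cN(0,\tau^2).
\]
Then $F([-\tau,\tau])\ge p$, and for every $\tau$,
\[
G_F\le\frac{2p}a\E\mathcal J_\sigma(\mu)+\E\frac{\sigma^2}{\sigma^2+M^2}.
\]
The last term vanishes as $M\to\infty$. Given a stability constant $K$, choose $\tau<\min(1,1/K)$ and $r_0=\sqrt2$. Proposition~\ref{prop:barrier} rules out stable recovery whenever $5\alpha G_F<1$. Hence
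\begin{equation}\label{eq:reduce}
\frac1{p\,\aalg(p)}\le\frac{10}a\,\E\mathcal J_\sigma(\mu).
\end{equation}

\paragraph{Part (ii) ---} Let $0<h\le1/2$. Take $\mu=f+h\delta_0$, with $\delta_0$ the unit mass at $0$, and $a=h$. Then $F$ is a centred Gaussian scale mixture. We have $\mathcal J_\sigma(\mu)\le\mathcal J_\sigma(f)+h$, as well as \eqref{eq:pert}, in which only the term $k=0$ survives. By Lemma~\ref{lem:energy} and \eqref{eq:reduce}, for $p\le h/8$,
\[
\frac1{p\,\aalg(p)}\le\frac{C_\varrho}{h\,\Res(h/8p)}+40\,\E\min\Big\{1,\frac h{\min(1,\sigma)}\Big\}.
\]
If the walk is recurrent, the first term vanishes as $p\to0$. The second then vanishes as $h\to0$.

\paragraph{Part (iii) ---} Let $m$ be odd, and let $\mathsf Q$ be the $m$-point Gauss--Hermite quadrature of $\cN(0,h^2)$. Its weight at the origin is
\[
\frac{m!}{m^2He_{m-1}(0)^2}=\frac{(m-1)!!}{m!!}\ge\frac1{\sqrt m}.
\]
It matches the Gaussian moments of order below $2m$, and its odd moments vanish. Its even moments are at most the Gaussian ones, by the remainder formula for Gaussian quadrature.

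Take $\mu=f+\mathsf p$ with $\mathsf p=h(\mathsf Q-\phi_h)$, and $a=h/\sqrt m$. Since $f\ge2h\phi_h$, we have $\mu\ge f/2+h\mathsf Q$. Moreover $\mathsf p_k=0$ for $k<2m$, and $\mathsf p_k^2\le h^{2k+2}k!$ for all $k$. For $\sigma\ge2h$, \eqref{eq:pert} therefore gives
\[
\mathcal J_\sigma(\mu)\le4\mathcal J_\sigma(f)+2h\sum_{k\ge2m}(k+1)4^{-k}\le4\mathcal J_\sigma(f)+Ch4^{-m}.
\]
For $\sigma<2h$, use subadditivity, the first inequality in \eqref{eq:pert}, and $f\ge2h\phi_h$:
\[
\mathcal J_\sigma(\mu)\le h+\mathcal J_\sigma(f-h\phi_h)\le h+4\mathcal J_\sigma(f)+2h\mathcal J_\sigma(\phi_h)\le4\mathcal J_\sigma(f)+3h .
\]
Put $\Gamma=\Res(1/p)$. Concavity gives $\Res(L)\ge h\Gamma/(8\sqrt m)$. So, provided $L\ge1$, \eqref{eq:reduce} becomes
\[
\frac1{p\,\aalg(p)}\le C_\varrho\Big(\frac m{h^2\Gamma}+\sqrt m\,4^{-m}+\sqrt m\,\Prob(\sigma<2h)\Big).
\]
In the transient case, (iii) follows from $\aalg\ge1/p$. Otherwise $\Gamma\to\infty$ as $p\to0$. Take for $m$ the least odd integer above $\log\Gamma$, and $h=c_\varrho'/\sqrt{\log\Gamma}$, with $c'_\varrho$ so small that $\Prob(\sigma<2h)\le C_\varrho/\Gamma$. Since $\Gamma\le1/(pV(1))$, we have $L\ge1$ for small $p$. The right-hand side is then at most $C_\varrho\log^2\Gamma/\Gamma$.\qed

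\section{Statistical bounds and the Huber estimator}\label{app:stat}
\subsection{An oracle that knows the noise variances}
\begin{lem}\label{lem:oracle}
Let $\eta_i=\hat\sigma_i\zeta_i$ as in Theorem~\ref{thm:inst}(ii), and let $\bst\sim\cN(0,r^2I_d/d)$. Put $\vartheta=\frac nd\E\min(1,r^2\sigma^2/\hat\sigma^2)$. If $\vartheta<x<1$, every estimator with access to the $\hat\sigma_i$ satisfies
\[
\Prob\Big(\|\hat\beta-\bst\|^2\ge\frac{1-x}2r^2\Big)\ge\Big(1-\frac\vartheta x\Big)\Big(1-\frac8{(1-x)d}\Big).
\]
\end{lem}
\begin{proof}
The posterior is Gaussian with covariance $r^2\Sigma/d$, where $\Sigma=(I+\sum_ia_ia_i^\top)^{-1}$ and $a_i=rx_i/(\sqrt d\,\hat\sigma_i)$. Zero variances are handled by taking a limit. We have
\[
\tr(I-\Sigma)=\sum_ia_i^\top\Sigma a_i\le\sum_i\min(1,\|a_i\|^2).
\]
By Jensen's inequality the right-hand side has mean at most $\vartheta d$. So $\tr\Sigma\ge(1-x)d$ with probability at least $1-\vartheta/x$. Among balls of a given radius, the one centred at the mean has the largest posterior mass \cite{An}. Finally, $\Sigma\preceq I$, so Chebyshev's inequality gives $\Prob(\|\cN(0,\Sigma)\|^2<\tr\Sigma/2)\le8/\tr\Sigma$.
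\end{proof}

\paragraph{Proof of Theorem \ref{thm:inst}(ii) ---} Revealing an independent Gaussian component of $\bst$ reduces to $b=r$. The tail bound on $\sigma$, together with $\Prob(|\zeta|\le1)\ge1/2$, gives
\[
\E\min(1,r^2\sigma^2/\hat\sigma^2)\le C_\varrho\,\E\min(1,r/\hat\sigma)^\nu\le2C_\varrho\Theta_F(r).
\]
Thus $\vartheta\le1/10$ if $c_\varrho$ is small. Apply the lemma with $x=1/2$.\qed

\paragraph{Proof that $\astat(p)=1/p$ ---} Suppose first that $\alpha p<1$. Let $\hat\sigma=0$ with probability $p$, and $\hat\sigma=M$ otherwise. For any $r$, a large $M$ makes $\vartheta\le(1+\alpha p)/2$ for all large $d$. By Lemma~\ref{lem:oracle}, the error exceeds a fixed multiple of $r$ with probability bounded away from zero. Also $\|\bst\|\le2r$ with probability tending to one. Taking $r$ much larger than $K\tau$ and $r_0=2r$ excludes stable recovery.

Now let $\alpha p>1$. Choose $s_0>0$ and $\mu>1$ with $\alpha p\,\Prob(\sigma\ge s_0)>\mu$, and put $m=\lceil\mu d\rceil$. Output any $\theta$ such that $|y_i-\theta^\top x_i|\le\sigma_i\tau/s_0$ for all $i$ in some set $S$ of size $m$. With probability tending to one, $\bst$ is such a vector.

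Let $P_S$ be a projection of rank $m-1$ on $\R^S$ that annihilates $(\eta_i/\sigma_i)_{i\in S}$. The output satisfies $\|P_SZ_S(\bst-\theta)\|\le\sqrt m\,\tau/s_0$. Given $(\sigma_i,\eta_i)_i$, each $P_SZ_S$ is an $(m-1)\times d$ standard Gaussian matrix. With probability tending to one, $\|Z\|\le C_\alpha\sqrt m$. On this event, if some $P_SZ_S$ has least singular value below $\varepsilon\sqrt m$, then it maps a point of a fixed $(\varepsilon/C_\alpha)$-net of the sphere into the ball of radius $2\varepsilon\sqrt m$. That has probability at most $2^n(3C_\alpha/\varepsilon)^d(C\varepsilon)^{m-1}$, which tends to zero for small $\varepsilon$. Stable recovery follows, with $K=1/(\varepsilon s_0)$.\qed

\subsection{Proof of Proposition \ref{prop:huber}}
Condition on the $\sigma_i$. Put $c_i=w_i\sigma_i$, and rescale the objective so that $\sum_ic_i^2=1$. Let $O$ be the set of outliers, with $\eta_i=M\zeta_i$ for $i\in O$. Put $h=\min(\delta,M)$ and $\chi_i=\rho_\delta'(\eta_i)/h$, so that $|\chi_i|\ge\min(1,|\zeta_i|)$ on $O$.

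In the ball $\|\theta-\bst\|\le\|\bst\|$, the residuals differ from $\eta_i$ by at most $H=\|\bst\|\max_i\|x_i\|$. For $i\in O$ and large $M$, this changes $\rho_\delta'/h$ by at most $H/\min(M,|\eta_i|-H)$. That tends to zero in probability as $M\to\infty$, uniformly in $\delta$. For $i\notin O$, we have $|\rho_\delta'|/h\le1$ once $M\ge H+|\eta_i|$. So for large $M$, with probability at least $0.99$, any minimiser $\theta$ in the ball satisfies
\begin{equation}\label{eq:kkt}
\frac\lambda h\theta=s+\sum_{i\notin O}c_i\vartheta_iz_i+o,\qquad s=\sum_{i\in O}c_i\chi_iz_i,\qquad|\vartheta_i|\le1,\qquad\|o\|\le1 .
\end{equation}

Given the noise, $s\sim\cN(0,vI_d)$ with $v=\sum_Oc_i^2\chi_i^2$. An index fails to satisfy both $i\in O$ and $|\zeta_i|\ge0.1$ with probability at most $p+0.08\le0.1$. By Markov's inequality, $v\ge1/200$ with probability at least $0.8$.

Let $\omega=\bst/\|\bst\|$, and let $e$ be the unit vector along the component of $s$ orthogonal to $\omega$. For large $d$, with probability at least $0.99$, we have $\langle s,e\rangle-|\langle s,\omega\rangle|\ge\sqrt{vd}/2$. The vectors $z_i$ with $i\notin O$ are independent of $e$. Hence $\sum_{i\notin O}c_i(|z_i^\top e|+|z_i^\top\omega|)$ has mean at most $2p\sqrt n$, and is at most $20p\sqrt n$ with probability at least $0.9$.

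All these events hold together with probability above $1/2$. Our assumptions give $20p\sqrt n+2<\sqrt d/30$. The right-hand side $b$ of \eqref{eq:kkt} then satisfies $\langle b,e\rangle>|\langle b,\omega\rangle|$. But every $\theta$ with $\|\theta-\bst\|<\|\bst\|/\sqrt2$ has $|\langle\theta,e\rangle|<\langle\theta,\omega\rangle$, so it cannot solve \eqref{eq:kkt}.\qed

\end{document}
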